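\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx,hyperref}
\usepackage[most]{tcolorbox}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{prediction}[theorem]{Prediction}
\newtcolorbox{result}{colback=white!70!lightgray}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\avGap}{\overline{\mathrm{Gap}}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{SGD and Weight Decay Cap What a Network Can Memorize,\\ but Only at Depth Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under stochastic gradient descent (SGD) with batch size $B$, learning rate $\mu$ and weight decay $\lambda$, the weights of a network are essentially a sum of the last $N=B/(\mu\lambda)$ sample gradients. This is known to bound their rank. We ask whether it also bounds the number of examples that the network can memorize, and show that the answer changes between depths two and three. Suppose that the training objective stays bounded, and that the loss is the absolute loss or is subject to label noise. For two-layer ReLU networks trained on $m$ arbitrary inputs, we prove that the loss on the training labels and the loss on fresh labels differ by $\tO(\sqrt{N/m})$. The bound holds for every width, dimension, input scale, initialization and training time, and the threshold $m\approx N$ is sharp. We also bound the loss on fresh inputs. For three-layer networks the conclusion fails by an exponential margin. From an initialization that does not depend on the labels, plain SGD with $N=\mathrm{polylog}(n)$ can memorize $n$ arbitrary labels, in weight matrices of rank $O(\log n)$.
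\end{abstract}

\section{Introduction}

Large networks can fit random labels~\cite{zhang}, and how much they overfit depends on the hyperparameters of SGD~\cite{keskar}. Galanti, Siegel, Gupte and Poggio~\cite{galanti} found a general mechanism that ties these hyperparameters together. Weight decay discounts old updates geometrically, so only about
\[
N~=~\frac{B}{\mu\lambda}
\]
recent sample gradients contribute to the weights. Each has low rank, and so the weight matrices have approximate rank $O(N)$ at any width. They called this a forgetting mechanism, and left its relation to generalization open. Related time scales have since been used to tune weight decay~\cite{wang} and to measure how quickly an initialization is forgotten~\cite{das}.

It is natural to guess that a network assembled from $N$ gradients cannot remember many more than $N$ examples. The rank bound does not imply this. A wide network of low rank can still fit arbitrary labels, and the recent gradients are computed from weights that depend on the whole history.

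Existing generalization theory does not decide the question. Bounds for low-rank layers~\cite{pinto} still depend on norms. Norm-based bounds~\cite{nts} account for $\lambda$, but not for $B$ or $\mu$. Stability bounds for non-convex SGD use decaying steps and deteriorate with time~\cite{hrs,ma}, and time-uniform bounds for Langevin dynamics rely on noise injected into the weights~\cite{harel}. Closest to our upper bounds, Wu and Su~\cite{wusu} showed that linearly stable global minima of two-layer networks without biases generalize when the inputs are uniform on a sphere. In general, however, flat networks can memorize~\cite{wen,liang}. Combinations of norm and sharpness have long been proposed as a remedy~\cite{nbms,petzka}. To use them, one has to control perturbations of finite size and show that SGD keeps the combination small.

\begin{table}[t]
\centering
\caption{{\bf Guarantees in terms of the training hyperparameters.} Here $m$ is the sample size and $R$ bounds the input norm. Logarithms and the value of the training objective are suppressed.}
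\label{tab:comparison}
\renewcommand{\arraystretch}{1.2}
\resizebox{\linewidth}{!}{
\begin{tabular}{|c|c|c|c|c|}
\hline
Paper & Architecture & Inputs & Condition on training & Result\\
\hline
\cite{galanti} & General & Any & Ratio of consecutive norms tends to 1 & Rank $O(N)$\\
\cite{nts} & Two layers & Bounded & Bounded objective & Gap $R/(\lambda\sqrt m)$\\
\cite{wusu} & Two layers, no biases & Uniform on a sphere & Linearly stable interpolation, $B=1$ & Risk $1/(\mu^2m)$\\
\cite{liang} & Two layers & Specific families & Below the edge of stability & Rate depends on the dimension\\
This paper & Two layers & Any & Bounded objective, Eq.~\eqref{eq:loss} & Gap $\sqrt{N/m}$ on fresh labels\\
This paper & Three layers & Constructed & Bounded objective, absolute loss & Memorizes $\exp(N^{\Omega(1)})$ labels\\
\hline
\end{tabular}}
\end{table}

{\bf Contributions.\enspace} We show that the guess is right at depth two and exponentially wrong at depth three. For two-layer ReLU networks, $N$ acts as the number of parameters: it limits the fitting of label noise (Thm.~\ref{thm:labels}), it controls the test loss (Thm.~\ref{thm:test}), and a constant multiple of $N$ labels can indeed be memorized (Prop.~\ref{prop:tight}). These results concern multi-pass SGD with a constant step, and do not assume convergence. With one more layer, SGD can memorize $\exp(N^{\Omega(1)})$ labels (Thm.~\ref{thm:deep}). To our knowledge, neither the capacity law nor the separation was known. Tab.~\ref{tab:comparison} places them among earlier results.

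\section{Problem Setup}\label{sec:setup}

The training set is $S=\{(x_j,y_j)\}_{j=1}^m$, with $m\ge3$ and $|y_j|\le1$. Sample $j$ has a loss $\ell_j:\R\to[0,\infty)$, which may be randomized afresh each time it is used. The objective is
\[
L^\lambda_S(\theta)~=~\frac1m\sum_{j=1}^m\E\,\ell_j(f_\theta(x_j))+\lambda\|\theta\|^2 .
\]
Norms are Euclidean or Frobenius, and $C$ denotes an absolute constant that may change between occurrences. We assume that for some $\nu\in(0,1]$ and all $u$ and $j$,
\begin{equation}\label{eq:loss}
\E\,\ell_j'(u)^2\ge\nu^2,\qquad \E\,u\ell_j'(u)\le3\,(1+\E\,\ell_j(u)).
\end{equation}
The absolute loss $|u-y_j|$, with $\ell_j'\in\{\pm1\}$, satisfies this with $\nu=1$ and needs no randomization. The usual models of label noise~\cite{damian} also satisfy it. For the logistic loss with labels flipped with probability $p$, one has $\nu^2=p(1-p)$. For the loss $\frac12(u-y_j-\xi)^2$ with centered noise $\xi$, one has $\nu^2=\min(1,\E\xi^2)$.

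{\bf Model architecture.\enspace} Let $\sigma(u)=\max(u,0)$, with $\sigma'(0)=0$. Two-layer and three-layer networks have the forms
\[
f_\theta(x)=\sum_i a_i\sigma(\ip{w_i}{x})=\ip{a}{\sigma(Wx)},\qquad
f_\theta(x)=\ip{a}{\sigma(W^2\sigma(W^1x)+b)}.
\]
Widths and input dimension are arbitrary. Our two-layer results cover biases, by appending a constant coordinate to $x$.

{\bf Optimization.\enspace} Let $\mu,\lambda>0$ with $\mu\lambda<1/2$, and put $\alpha=1-2\mu\lambda$. At each step we draw $B$ indices independently and uniformly, and set
\[
\theta_{t+1}~=~\alpha\theta_t-\frac\mu B\sum_{j\text{ drawn}}\ell_j'(f_t(x_j))\,\nabla_\theta f_t(x_j),\qquad f_t=f_{\theta_t}.
\]
This differs from~\cite{galanti}, where the batches are visited cyclically. All parameters are trained unless we say that $a$ is frozen. The only feature of the trajectory that enters our upper bounds is
\[
J~=~\frac1T\sum_{t<T}\E L^\lambda_S(\theta_t)+\frac{\E\|\theta_T\|^2}{\mu T},
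\]
where the expectation is over the algorithm. If $T\ge1/(\mu\lambda)$ and the expected objective never exceeds $J_0$, then $J\le2J_0$. Thus $J=O(1)$ asks only that training does not do much worse than the zero network.

{\bf Generalization.\enspace} The samples are independent, but need not be identically distributed. Fix an evaluation loss $\phi(u,y)\in[0,1]$ that is $1$-Lipschitz in $u$, such as the ramp loss or $\min(1,|u-y|)$. Write $\cR_S(f)=\frac1m\sum_j\phi(f(x_j),y_j)$, and let $S'$ be an independent copy of $S$. We study
\[
\Gap(f)=\E_{S'}\cR_{S'}(f)-\cR_S(f),\qquad \avGap=\frac1T\sum_{t<T}\E\,|\Gap(f_t)|.
\]
If the inputs are fixed, only the labels are redrawn in $S'$, and the gap measures the memorization of label noise. If the samples are i.i.d., it is the usual difference between test and training loss.

\section{Theoretical Results}\label{sec:theory}

We first treat two-layer networks. For a list of inputs $X$, define
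\[
\rho_X(w)^2=\sum_{x\in X:\ \ip wx>0}\|x\|^2,\qquad \Gamma_X(f)=\sum_i|a_i|\,\|w_i\|\,\rho_X(w_i).
\]
This is a path norm in which neurons that rarely fire are cheap. We show that SGD keeps $\Gamma_S$ small and that $\Gamma$ controls the gap. We then use forgetting to pass to fresh inputs, and finally show how a third layer escapes the argument. All proofs are in Appendix~\ref{app:proofs}.

\begin{result}
\begin{lemma}\label{lem:energy}
Train a two-layer network, with $a$ trained or frozen, and let $\Psi_t=\frac1m\sum_j\|\nabla_Wf_t(x_j)\|^2$. Then
\[
\frac1T\sum_{t<T}\E\Psi_t\le\frac{6B(1+J)}{\mu\nu^2},\qquad
\frac1T\sum_{t<T}\E\,\Gamma_S(f_t)\le\frac{3(1+J)}{\nu}\sqrt{Nm}.
\]
\end{lemma}
\end{result}

The first inequality is a finite-time form of the fluctuation--dissipation relation~\cite{yaida}. Gradient noise bounds the sharpness by a multiple of $B/\mu$, and weight decay bounds the squared norm by a multiple of $1/\lambda$. The product of these two scales is $N$.

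\begin{result}
\begin{lemma}\label{lem:uniform}
With probability at least $1-\delta$ over $(S,S')$, every two-layer network satisfies
\[
|\cR_{S'}(f)-\cR_S(f)|~\le~C\log^{3/2}(m/\delta)\,\frac{\Gamma_{S\cup S'}(f)+\sqrt m}{m}.
\]
\end{lemma}
\end{result}

The proof turns $\ell_\infty$ covers into localized $\ell_2$ covers, as in~\cite{sst}, one neuron at a time. Together, the two lemmas give the capacity bound.

\begin{result}
\begin{theorem}\label{thm:labels}
Fix arbitrary inputs, and let the labels be independent. With probability at least $1-\delta$ over the labels, every run of SGD on a two-layer network satisfies
\[
\avGap~\le~C\log^{3/2}(m/\delta)\;\frac{1+J}{\nu}\,\sqrt{\frac{B}{\mu\lambda m}}.
\]
This holds simultaneously for all widths, all $B,\mu,\lambda,T$, and all initializations, including those that depend on the labels.
\end{theorem}
\end{result}

The bound improves with a smaller batch, a larger learning rate or a stronger weight decay. These are the same three directions that lower the rank bound of~\cite{galanti}.

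Fresh inputs raise a new difficulty. Suppose that $x=e_0+e_l$, with $l$ uniform on a huge set. The neuron $w=e_0-2\sum_{l\text{ seen}}e_l$ is silent on $S$, so it costs nothing in $\Gamma_S$, yet it fires on almost every test input. Forgetting excludes such neurons, since each neuron is nearly a combination of the few recent inputs on which it fired. This gives a sample compression scheme~\cite{lw} for its activation pattern. A related use of contraction to cover the iterates of SGD appears in~\cite{park}.

\begin{result}
\begin{theorem}\label{thm:test}
Let the samples be i.i.d.\ with $R/2\le\|x\|\le R$. With probability at least $1-\delta$ over $S$, every run of SGD on a two-layer network with $T\ge m/B$ satisfies
\[
\avGap~\le~C\Lambda^{5/2}(1+J)\left(\frac1\nu\sqrt{\frac Nm}+\frac{\mu R}{B}\cdot\frac{N^{3/2}}{m}\right),\qquad \Lambda=\log\frac{m(1+RJ/\lambda)}{\delta}.
\]
If $a$ is frozen, the second term in the parentheses can be omitted.
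\end{theorem}
\end{result}

Bounded inputs meet the norm condition once a suitable bias coordinate is appended. The second term equals the classical bound $R/(\lambda\sqrt m)$ multiplied by $\sqrt{N/m}$. We do not know whether it is needed when both layers are trained. The next result shows that the threshold $m\approx N$ in Thm.~\ref{thm:labels} is correct up to logarithms.

\begin{result}
\begin{proposition}\label{prop:tight}
Let $x_j=e_j$ and $y\in\{0,1\}^m$. Train a two-layer network of width $m$ on the absolute loss from $W=I$ and $a=(1,\dots,1)$, with $B=1$, $\mu\le1/4$, $\lambda=1/(16m)$ and $T\ge m/\mu^2$. Then $N=16m/\mu$, $J\le3$, and the time average of the expected training loss is at most $C\mu$. For uniform labels and $\phi=\min(1,|u-y|)$, it follows that $\avGap\ge1/2-C\mu$.
\end{proposition}
\end{result}

We now add one layer.

\begin{result}
\begin{theorem}\label{thm:deep}
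For all sufficiently large $T$ and all $1\le n\le\sqrt T$, there exist
\begin{itemize}
\item $m\le n(\log T)^C$ inputs, all but $n$ of which carry fixed labels in $[0,1]$,
\item a three-layer network with input dimension and second hidden width $O(\log T)$, together with an initialization,
\item hyperparameters $B=1$, $\mu$, $\lambda$ with $N\le(\log T)^C$,
\end{itemize}
with the following property. For every choice of the remaining $n$ labels in $\{0,1\}$, SGD on the absolute loss satisfies, with probability at least $1-1/T$,
\[
L^\lambda_S(\theta_t)\le1\ \text{ for all }t\le T,\qquad
\max_j|f_t(x_j)-y_j|\le\tfrac1{10}\ \text{ for all }2m\log T\le t\le T.
\]
\end{theorem}
\end{result}

Take $T=n^2$ and draw the $n$ labels uniformly. A network that fits them to within $1/10$ has gap at least $0.4\,n/m$. By Thm.~\ref{thm:labels}, a two-layer network with $J=O(1)$ that does so for a constant expected fraction of the steps needs
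\[
N\ \ge\ \frac{n^2}{Cm\log^3m}\ \ge\ \frac{n}{\mathrm{polylog}(n)}.
\]
On the same data, three layers need only $N=\mathrm{polylog}(n)$, and all weight matrices have rank $O(\log n)$. The hypotheses on the objective also match. Thm.~\ref{thm:labels} remains valid for runs cut at a stopping time, and the three-layer run, cut at the stopping time used in its proof, has $J\le2$.

The construction rests on a simple effect. A few ``upkeep'' examples multiply all the weights attached to one input coordinate by a common factor. To fit these examples, SGD must make this factor cancel the weight decay. It then also preserves every neuron that uses the coordinate, including neurons too small to affect the upkeep loss. With $O(\log n)$ coordinates one can address $n$ such neurons. A tiny unit in the second layer writes a label into each of them, and a saturated unit reads it without sending any gradient back. The weights remain a sum of recent gradients, but those gradients keep copying old labels. Programming SGD through its initialization goes back to~\cite{abbe}. Here the program must also survive a decay that acts on every one of its weights.

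\section{Predictions}

We have not run experiments. The results above suggest the following test.

\begin{result}
\begin{prediction}
For a wide two-layer network trained at a constant learning rate with a loss satisfying Eq.~\eqref{eq:loss}, the fitting of random labels disappears once $m$ is well above $B/(\mu\lambda)$. More width, longer training and rescaled inputs do not restore it, as long as the objective stays bounded.
\end{prediction}
\end{result}

The relevant range is realistic. For example, $B=8$, $\mu=0.5$ and $\lambda=5\cdot10^{-4}$ give $N=32{,}000$, which is below the size of CIFAR10. We have not optimized constants or logarithms, so our bounds locate this transition only up to those factors.

\section{Conclusions}

The quantity $B/(\mu\lambda)$ that bounds the rank is also the memorization capacity of SGD on two-layer ReLU networks. At depth three, low rank and exponential forgetting coexist with exponentially large memory. A distribution-free generalization bound for deep networks that is polynomial in this quantity must therefore use further information about the data or the initialization.

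Our upper bounds concern scalar outputs and time averages, and they do not cover cross-entropy without label noise, whose derivative can vanish. The three-layer example uses a designed initialization and inputs of very different norms, and its arbitrary labels form a $1/\mathrm{polylog}$ fraction of the data. Whether a similar upkeep mechanism arises from random initialization is an open question.

\appendix
\section{Proofs}\label{app:proofs}

We write $\operatorname{avg}Y=\frac1T\sum_{t<T}\E Y_t$, and assume $J<\infty$ in the upper bounds. Points in $S\cup S'$ are counted with multiplicity.

\subsection{Proof of Lemma~\ref{lem:energy}}

Write $W_{t+1}=\alpha W_t-\mu G_t$. Expanding the squared norm and summing over $t$ gives
\[
\mu^2\sum_{t<T}\|G_t\|^2=\|W_T\|^2-\|W_0\|^2+(1-\alpha^2)\sum_{t<T}\|W_t\|^2+2\alpha\mu\sum_{t<T}\ip{W_t}{G_t}.
\]
Given the past, $G_t$ is an average of $B$ i.i.d.\ terms, so Eq.~\eqref{eq:loss} gives $\E_t\|G_t\|^2\ge\nu^2\Psi_t/B$. By homogeneity $\ip{W}{\nabla_Wf}=f$, and hence
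\[
\E_t\ip{W_t}{G_t}\le3+\frac3m\sum_j\E_t\,\ell_j(f_t(x_j)).
\]
Take expectations, divide by $\mu T$, and use $1-\alpha^2\le4\mu\lambda$. This yields $\frac{\mu\nu^2}{B}\operatorname{avg}\Psi\le6(1+J)$.

Next, $m\Psi_t=\sum_ia_i^2\rho_S(w_i)^2$, so $\Gamma_S(f_t)\le\|W_t\|\sqrt{m\Psi_t}$. Since $\operatorname{avg}\|W\|^2\le J/\lambda$, the second claim follows from the Cauchy--Schwarz inequality. \qed

The same proof applies if all sums are cut at a stopping time $\mathfrak t\le T$ and $\theta_T$ is replaced by $\theta_{\mathfrak t}$, because the event $\{t<\mathfrak t\}$ is determined by the past.

\subsection{Proof of Lemma~\ref{lem:uniform}}

We use three standard facts. Below, $\varepsilon$ is a vector of independent uniform signs.
\begin{enumerate}
\item[(F1)] Given $m$ unit vectors $\hat x_j$ and $\gamma\le1$, the Euclidean unit ball is covered by $\exp(C\gamma^{-2}\log m)$ sets of diameter at most $\gamma$ in the seminorm $\max_j|\ip{u}{\hat x_j}|$. This is the dual Sudakov inequality~\cite[Ch.~3]{lt}.
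\item[(F2)] If $\mathcal V$ lies in the unit ball of $\R^m$ and has Euclidean covering numbers $\mathcal N(\gamma)$, then $\E\sup_{v\in\mathcal V}|\ip\varepsilon v|\le C+C\int_{1/\sqrt m}^1\sqrt{\log 2\mathcal N(\gamma)}\,d\gamma$. This is Dudley's truncated bound~\cite[Lemma~A.5]{bft}.
\item[(F3)] Applying $1$-Lipschitz maps that fix $0$ to the coordinates increases $\E\sup_v|\ip\varepsilon v|$ by a factor of at most $2$~\cite[Thm.~4.12]{lt}.
\end{enumerate}

{\bf Single neurons.\enspace} Fix a list $X$ of $m$ inputs. For a unit vector $u$ with $\rho_X(u)>0$, let $\bar\rho(u)$ be $\rho_X(u)$ rounded up to an integer power of two, and put
\[
v(u)=\big(\sigma(\ip{u}{x_j})\big)_{j\le m}\big/\bar\rho(u).
\]
The set $\mathcal V$ of these vectors lies in the unit ball. If $x_j$ is the longest input on which $u$ fires, then $\|x_j\|\le\rho_X(u)\le\sqrt m\|x_j\|$. So $\bar\rho$ takes at most $Cm\log m$ values.

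Apply (F1) to the normalized nonzero inputs. Suppose that $u,u'$ lie in the same set of the cover and that $\bar\rho(u)=\bar\rho(u')=\bar\rho$. Only inputs on which $u$ or $u'$ fires contribute to $v(u)-v(u')$, so
\[
\|v(u)-v(u')\|^2\le\gamma^2\,\frac{\rho_X(u)^2+\rho_X(u')^2}{\bar\rho^2}\le2\gamma^2 .
\]
Thus $\log\mathcal N(\gamma)\le C\gamma^{-2}\log m$, and (F2) gives $\E\sup_{\mathcal V}|\ip\varepsilon v|\le C\log^{3/2}m$.

{\bf Networks.\enspace} If $\Gamma_X(f)\le g$, then $(f(x_j))_j$ lies in $2g$ times the convex hull of $\pm\mathcal V\cup\{0\}$. For fixed labels, (F3) therefore gives
\[
\E\sup_{\Gamma_X(f)\le g}\Big|\sum_j\varepsilon_j\phi(f(x_j),y_j)\Big|\le Cg\log^{3/2}m+\sqrt m .
\]
Changing one sign changes the supremum by at most $2$. Apply McDiarmid's inequality and a union bound over the powers of two $g\in[1,2m]$. With probability at least $1-\delta/2$, all $f$ satisfy
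\begin{equation}\label{eq:signs}
\Big|\sum_j\varepsilon_j\phi(f(x_j),y_j)\Big|\le C\log^{3/2}(m/\delta)\,(\Gamma_X(f)+\sqrt m).
\end{equation}
For $\Gamma_X(f)>m$ this is trivial.

Finally, exchanging the $j$th points of $S$ and $S'$ according to $\varepsilon_j$ preserves both their joint law and $\Gamma_{S\cup S'}$. After the exchange, $m(\cR_{S'}-\cR_S)$ is the difference of two sums of the form~\eqref{eq:signs}, one for each original list. Each list has $\Gamma_X\le\Gamma_{S\cup S'}$. \qed

\subsection{Proof of Theorem~\ref{thm:labels}}

Apply Lem.~\ref{lem:uniform} with $\delta/m$ in place of $\delta$. By Markov's inequality, with probability at least $1-\delta$ over $S$, its conclusion fails with conditional probability at most $1/m$ over $S'$. The inputs are fixed, so $\Gamma_{S\cup S'}=\sqrt2\,\Gamma_S$. Averaging over $S'$ gives
\[
|\Gap(f)|\le C\log^{3/2}(m/\delta)\,(\Gamma_S(f)+\sqrt m)/m\qquad\text{for all }f.
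\]
Now use Lem.~\ref{lem:energy} and $N\ge1$. \qed

\subsection{Proof of Theorem~\ref{thm:test}}

We may assume $N\le m$, since $|\Gap|\le1$. Let $\delta'=\delta/(2m)$.

{\bf Two events.\enspace} The first event is that of Lem.~\ref{lem:uniform} for the extended inputs $(x,R)$, with failure probability $\delta'$. The second is that for every $k\ge1$, every $v$ in the span of $k$ inputs of $S\cup S'$, and every half-space $H=\{x:\ip vx>\tau\}$,
\begin{equation}\label{eq:count}
|H\cap(S\cup S')|\le4|H\cap S|+Ck\log(m/\delta').
\end{equation}
By Sauer's lemma, these half-spaces cut out at most $(2m)^k(2m+1)^{k+1}$ subsets. Under the random exchanges above, a fixed subset of size $h$ has fewer than $h/4$ points in $S$ with probability at most $e^{-h/8}$, by Hoeffding's inequality. A union bound over $k$ and over subsets with $h\ge Ck\log(m/\delta')$ shows that the second event also fails with probability at most $\delta'$.

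With probability at least $1-\delta$ over $S$, both events hold with conditional probability at least $1-1/m$ over $S'$. Fix such an $S$.

{\bf Forgetting.\enspace} Let $M=\lceil\Lambda/(2\mu\lambda)\rceil$, so that $\alpha^M\le e^{-\Lambda}$ and $MB\le N\Lambda$. The first $M$ steps contribute at most $M/T\le\Lambda N/m$ to $\avGap$. For $t\ge M$, unroll the updates as in~\cite{galanti}:
\[
w_{i,t}=\alpha^Mw_{i,t-M}+v_i .
\]
Here $v_i$ is in the span of $k_{i,t}$ training inputs, where $k_{i,t}\le MB$ counts the draws in the last $M$ steps at which neuron $i$ fired. Put $\tau_i=\alpha^MR\|w_{i,t-M}\|$ and
\[
\bar f_t(x)=\sum_ia_{i,t}\,\sigma(\ip{w_{i,t}}{x}-2\tau_i).
\]
Then $|f_t-\bar f_t|\le\alpha^MR(\|a_t\|^2+\|W_{t-M}\|^2)$. The average of the right side is at most $e^{-\Lambda}RJ/\lambda\le1/m$.

On the ball of radius $R$,
\[
\{\ip{w_{i,t}}x>2\tau_i\}\subseteq\{\ip{v_i}x>\tau_i\}\subseteq\{\ip{w_{i,t}}x>0\}.
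\]
The middle set is empty if $k_{i,t}=0$. By Eq.~\eqref{eq:count}, neuron $i$ of $\bar f_t$ thus fires on at most $16\rho_S(w_{i,t})^2/R^2+C\Lambda k_{i,t}$ points of $S\cup S'$. Unless it vanishes on the ball, it is a ReLU neuron on $(x,R)$ with weight norm at most $\sqrt2\|w_{i,t}\|$. Hence
\[
\Gamma_{S\cup S'}(\bar f_t)\le C\,\Gamma_S(f_t)+C\sqrt\Lambda\,Y_t,\qquad Y_t=R\sum_i|a_{i,t}|\,\|w_{i,t}\|\sqrt{k_{i,t}} .
\]
Set $Y_t=0$ for $t<M$. Apply the first event to $\bar f_t$ and average over $S'$, $t$ and the algorithm:
\[
\avGap\le\frac{C\Lambda^{3/2}}m\Big(\operatorname{avg}\Gamma_S+\sqrt\Lambda\operatorname{avg}Y+\sqrt m\Big)+\frac{\Lambda N}m .
\]
In general, $\operatorname{avg}Y\le R\sqrt{N\Lambda}\,J/\lambda$, and $R/\lambda=(\mu R/B)N$. With Lem.~\ref{lem:energy}, this proves the stated bound.

If $a$ is frozen, then $\|x\|\ge R/2$ gives $R^2\,\E\sum_ia_i^2k_{i,t}\le4B\sum_{t'=t-M}^{t-1}\E\Psi_{t'}$. By the Cauchy--Schwarz inequality and Lem.~\ref{lem:energy},
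\[
\operatorname{avg}Y\le\sqrt{(J/\lambda)\cdot4MB\operatorname{avg}\Psi}\le C\sqrt\Lambda\,(1+J)N/\nu .
\]
Since $N\le\sqrt{Nm}$, this is absorbed by the first term of the bound. \qed

\subsection{Proof of Proposition~\ref{prop:tight}}

Neuron $j$ keeps the form $a_j=r$, $w_j=re_j$, and $f(e_j)=r^2$. The scalar $r$ is multiplied by $\alpha-\mu\ell_j'$ when $j$ is drawn, and by $\alpha$ otherwise. So $0<r\le1+\mu$ at all times. The loss is then at most $1$ and $\|\theta\|^2\le4m$, which gives $J\le3$. If $y_j=0$, then $\E r_t^2\le(1-\mu/m)^t$, whose time average is at most $m/(\mu T)\le\mu$.

If $y_j=1$, let $U=r^{-1/\mu}$. We have $\alpha^{-1/\mu}\le e^{1/(4m)}$, $(1+\mu/\alpha)^{-1/\mu}\le1/2$ and $(1-\mu/\alpha)^{-1/\mu}\le16$. When $\ell_j'=-1$, this gives $\E_tU_{t+1}\le e^{-1/(4m)}U_t$. When $\ell_j'=1$, we have $U_t\le1$ and $\E_tU_{t+1}\le U_t+C/m$. In both cases $\E_tU_{t+1}\le e^{-1/(4m)}U_t+C/m$, so $\E U_t\le C$ for all $t$. Finally, $|1-r^2|\le3\mu+2\mu\max(\log U,0)$, so the expected loss is at most $C\mu$.

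On a fresh uniform label every prediction has expected loss at least $1/2$, which gives the claim on the gap. \qed

\subsection{Proof of Theorem~\ref{thm:deep}}

Let $d=\lceil\log T\rceil$ and $k=3d$. Take $\mu=(\log T)^{-C_0}$ and $\lambda=\sqrt\mu$ for a large constant $C_0$, so that $N=\mu^{-3/2}$. The letter $K$ denotes a power of $\log T$ that may change between occurrences, with an exponent that does \emph{not} depend on $C_0$. We choose $C_0$ so that $K\mu^{1/12}\to0$ for each of the finitely many $K$ below. The symbols $\tO$ and $\approx$ hide powers of $\log T$ that may depend on $C_0$.

\subsubsection*{The construction}

{\bf First layer.\enspace} The input coordinates are $0,1,\dots,k$. Split $1,\dots,k$ into $d$ triples. An \emph{address} is a set containing one coordinate from each triple. Since $3^d\ge n$, we can choose distinct addresses $A_1,\dots,A_n$. The first layer has $n$ \emph{memory neurons}, and $k$ \emph{carriers}, one for each pair of coordinates inside a triple. Define a matrix $V$, with a row for each neuron, whose nonzero entries are
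\[
\begin{aligned}
&V_{i0}=k^{-1/2},&&V_{ij}=V_{il}=2^{-1/2}&&\text{for the carrier $i$ of the pair }\{j,l\},\\
&V_{i0}=T^{-1},&&V_{ij}=T^{-3}\ \ (j\in A_i)&&\text{for memory neuron }i.
\end{aligned}
\]
Up to errors $O(1/T)$, the columns $V_j$ are unit vectors with the following inner products. For distinct $j,l\ge1$, $\ip{V_j}{V_l}$ is $1/2$ within a triple and $0$ otherwise, and $\ip{V_j}{V_0}=\sqrt{2/k}$.

{\bf Second layer.\enspace} With $h=\sigma(Wx)$ and $\tau=T^{-9/2}$, the output is
\[
f(x)=\sum_{j=1}^kv_j\,\sigma(\ip{c_j}h-b_j)+v_0\,\sigma(b_0-\ip{c_0}h)+\tau^2v_*\,\sigma(b_*-\ip{c_*}h).
\]
We call these units the \emph{address units}, the \emph{gate} and the \emph{scribe}. The actual parameters of the scribe are $-\tau c_*$, $\tau b_*$ and $\tau v_*$. Every unit has a scale $s$, a bias $b$ and an outer weight $v$. It also has two upkeep inputs and an ideal output $F$ on each of them. With $\omega=2^{-1/4}$, these are:
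\begin{center}
\begin{tabular}{lcll}
\toprule
Unit & Initial $(s,b)$ & Upkeep inputs & Ideal output $F$\\
\midrule
Address unit $j$ & $(1/k,\,1)$ & $\xi e_j$, \ $\xi\in\{\frac54k^2,\frac74k^2\}$ & $v(\xi s^2-b)$\\
Gate & $(\omega,\,\omega)$ & $\xi e_0$, \ $\xi=p/\omega$, \ $p\in\{0,\frac12\}$ & $v(b-\xi s^2)$\\
Scribe & $(1,\,4)$ & $\xi e_0$, \ $\xi=p/\omega$, \ $p\in\{2,3\}$ & $v(b-ps)$\\
\bottomrule
\end{tabular}
\end{center}
Initially $v=\sqrt{s^2+b^2}$ for each unit, $w_{ij}=c_{ji}=V_{ij}s_j$ for $0\le j\le k$, and $c_{*i}=V_{i0}$. The label of an upkeep input is the initial value of $F$, multiplied by $\tau^2$ for the scribe. These labels lie in $[0,1]$, and the input $0$ has label $1$.

{\bf Data.\enspace} The free label $y_i$ belongs to the input $z_i$, which equals $6T^4$ on $A_i$, $-6T^6$ on $\{1,\dots,k\}\setminus A_i$, and $0$ in coordinate $0$. Each $z_i$ appears once. Let $P=\lceil n/(\mu\lambda)\rceil$. Each upkeep input of the scribe appears $20(k+2)P$ times, and each other upkeep input appears $P$ times. Then $m=\tO(n)$, and a random sample has the following properties. It equals any given upkeep input with probability at least $1/K$. It equals each of the scribe's two inputs with probability at least $19/40$. It is one of the $z_i$ with probability at most $\mu\lambda$.

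{\bf Scales.\enspace} Let $\zeta\in\{\pm1\}$ be the loss derivative at the current step. For $j\ge1$, put $\gamma_j=\mu\zeta\xi v_j$ if the sample is an upkeep input of unit $j$. Put $\gamma_0=-\mu\zeta\xi v_0$ if it is an upkeep input of the gate. In all other cases put $\gamma_j=0$. We \emph{define} the scales at later times by
\[
s_j\leftarrow(\alpha-\gamma_j)s_j\quad(0\le j\le k),\qquad
s_*\leftarrow\alpha s_*+\mu\zeta v_*\xi s_0\,\mathbf 1[\text{the sample is some }\xi e_0].
\]
The \emph{state} of a unit is $\vartheta=(\sqrt2s,b,v)$, except that $\vartheta=(s,b,v)$ for the scribe. Let $\bar\vartheta$ be its initial value and $X=\|\vartheta-\bar\vartheta\|$. Set $r=\mu^{1/4}$ for the scribe and $r=\mu^{1/3}$ for the other units. Finally, let
\[
Z_t=\sum_{t'<t}\alpha^{t-1-t'}\,\mathbf 1[\text{the sample at step $t'$ is some }z_i].
\]
Let $\mathfrak t$ be the first time at which $Z_t>3\log T$ or some unit has $X>r$.

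\subsubsection*{Step 1: the labels are stored until time $\mathfrak t$}

Call a memory neuron \emph{visited} if its input $z_i$ has been drawn, and \emph{disabled} if it is visited and $y_i=1$. We prove by induction that the following hold for $t<\mathfrak t$, $t\le T$.
\begin{enumerate}
\item[(a)] Both $w_{i0}$ and $c_{0i}$ equal $V_{i0}s_0+\tO(T^{-7})$.
\item[(b)] $c_{*i}=V_{i0}s_*+q_i+\tO(T^{-6})$, where $\sum_i|q_i|\le K\mu T$. Moreover $q_i=0$ unless $i$ is visited, and $q_i\ge0$ unless $i$ is disabled.
\item[(c)] If $j\ge1$ and $V_{ij}>0$, both $w_{ij}$ and $c_{ji}$ equal $V_{ij}s_j+\tO(T^{-5})$.
\item[(d)] If $V_{ij}=0$, then $w_{ij}=c_{ji}=0$ unless $i$ is visited. If $i$ is visited and $y_i=0$, then $c_{ji}=0$ and $-\tO(T^{-4})\le w_{ij}\le0$. If $i$ is disabled, then $0<w_{ij}\approx T^{-4}$ and $c_{ji}=\tO(T^{-4})$.
\end{enumerate}

{\bf Forward pass.\enspace} Assume (a)--(d) at the current time. There are three kinds of input.

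\emph{Input $\xi e_j$ with $j\ge1$.} Unit $j$ has preactivation $\xi s_j^2-b_j+\tO(1/T)\ge\frac14-o(1)$. The other address units have preactivation at most $\frac78-1+o(1)$. Since $\ip{V_0}h\ge\sqrt k$, the gate and the scribe are off. So only unit $j$ is on.

\emph{Input $\xi e_0$.} The address units are off. The gate has preactivation $b_0-\xi s_0^2+\tO(1/T)$, so it is on exactly for its own two upkeep inputs. The scribe is on, and by (a) and (b),
\begin{equation}\label{eq:scribe}
b_*-\ip{c_*}h=b_*-\xi s_0s_*+O(K\mu).
\end{equation}

\emph{Input $z_i$.} Divide the first-layer preactivations by $6T^4$. Every carrier has a positive weight $\approx1$ at a coordinate $j\ge1$ outside $A_i$. This weight is multiplied by $-T^2$, so the carrier is off. A memory neuron $i'\ne i$ that is not disabled has a weight $\approx T^{-3}$ on $A_{i'}\setminus A_i$. This contributes a negative term of size $\approx T^{-1}$, while its positive terms total $\tO(T^{-2})$, so it is off. A disabled neuron $i'$, possibly $i'=i$, has only positive weights, including one $\approx T^{-4}$ outside $A_i\cup A_{i'}$. This contributes a negative term of size $\approx T^{-2}$, against positive terms $\tO(T^{-3})$, so it is off as well.

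Consequently, if $i$ is disabled, then $h=0$, and the sample $(z_i,1)$ acts exactly like the upkeep sample $(0,1)$. Otherwise only neuron $i$ fires in the first layer, and
\[
(2-o(1))T\le h_i\le\tO(T^2),\qquad c_{*i}\ge(1-o(1))/T .
\]
The gate has preactivation at most $-\omega+o(1)$, and the address units have preactivation $-1+o(1)$. So only the scribe can be on, and $0\le f(z_i)\le C\tau^2$. If the scribe is on, then $c_{*i}h_i\le4+o(1)$, which forces
\begin{equation}\label{eq:on}
h_i\le5T,\qquad \frac1{2T}\le c_{*i}\le\frac3T .
\end{equation}
At the first visit $c_{*i}h_i=2+o(1)$, so the scribe is on.

{\bf Writes.\enspace} Call a step a \emph{write} to $i$ if $z_i$ is drawn, $i$ is not disabled, and the scribe is on. Then $\zeta=1$ if $y_i=0$, and $\zeta=-1$ if $y_i=1$. Apart from decay and the changes to $b_*$ and $v_*$, a write adds
\[
\mu\zeta v_*h_i\ \text{ to }c_{*i},\qquad \mu\zeta\tau^2v_*c_{*i}\,z_i\ \text{ to }w_i .
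\]
By Eq.~\eqref{eq:on}, the first increment has size at most $C\mu T$. The second vanishes in coordinate $0$, has size $\approx T^{-6}$ on $A_i$, and has sign $-\zeta$ and size $\approx T^{-4}$ elsewhere. These bounds do not depend on the factors hidden in (a)--(d).

{\bf Transport.\enspace} Fix $0\le j\le k$. By the activation patterns above, each step multiplies the pair $(w_{ij},c_{ji})$ by $\alpha$ if $w_{ij}\le0$, and by
\[
\begin{pmatrix}\alpha&-\gamma_j\\-\gamma_j&\alpha\end{pmatrix}
\]
if $w_{ij}>0$. There are only two further terms. One is the increment from a write. The other arises on inputs $\xi e_0$, where the scribe adds $\mu\zeta\tau^2v_*c_{*i}\xi=\tO(T^{-8})$ to $w_{i0}$.

The matrices above share the eigenvectors $(1,1)$ and $(1,-1)$. Their product between times $t_1\le t_2<\mathfrak t$ has eigenvalues
\[
\pi_+=\prod(\alpha-\gamma_j)=\frac{s_j(t_2)}{s_j(t_1)}=1+o(1),\qquad \pi_-=\prod(\alpha+\gamma_j)\in(0,1/\pi_+].
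\]
Here we used $|\gamma_j|\le K\mu<\alpha$ and $\alpha^2-\gamma_j^2\le1$. Thus the product has operator norm at most $2$ and diagonal entries at least $1/3$, \emph{however long the interval is}.

We can now close the induction. For $V_{ij}>0$, the initial pair is transported to $V_{ij}s_j(t)\,(1,1)$. At most $T$ further terms are added, and each is at most doubled. This gives (a) and (c).

For (d), if $y_i=0$, the weight $w_{ij}$ receives negative increments $\approx T^{-4}$ that decay at rate $\alpha$, and $Z_t\le3\log T$ bounds their sum. If $y_i=1$, there is exactly one write. It creates a pair $(w,0)$ with $0<w\approx T^{-4}$. The first entry then stays in $[w/3,2w]$, and the second stays in $[-2w,2w]$.

For (b), let $q_i$ be the $\alpha$-discounted sum of the increments to $c_{*i}$ from writes. Then $\sum_i|q_i|\le C\mu TZ_t$, and the signs are as claimed. The only other increments are $\mu\zeta v_*\xi w_{i0}$, on inputs $\xi e_0$. By (a), each equals $V_{i0}$ times the increment of $s_*$, up to $\tO(T^{-7})$. This completes the induction.

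\subsubsection*{Step 2: $\mathfrak t>T$ with high probability}

Fix a unit and a time $t<\mathfrak t$, $t\le T$. For each upkeep input, let $D=F(\vartheta)-F(\bar\vartheta)$, and call the unit's two values $D^{(1)}$ and $D^{(2)}$.

{\bf Dynamics of the states.\enspace} For an address unit or the gate, one of its own upkeep samples gives
\[
\vartheta\leftarrow\alpha\vartheta-\mu\zeta\nabla F(\vartheta)+\tO(1/T),\qquad f-y=D+\tO(1/T).
\]
The factor $\sqrt2$ in the state makes this a Euclidean gradient step. A sample $z_i$ with $i$ disabled counts as the gate's input $0$. All other samples give $\vartheta\leftarrow\alpha\vartheta$.

For the scribe, write $F_p=v(b-ps)$ and $D_p=F_p(\vartheta)-F_p(\bar\vartheta)$ for any real $p$. By Eq.~\eqref{eq:scribe}, each of the four inputs $(p/\omega)e_0$ gives
\[
\vartheta\leftarrow\alpha\vartheta-\mu\zeta\nabla F_{p'}(\vartheta)+O(K\mu^2),\qquad p'=ps_0/\omega=p+O(\mu^{1/3}).
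\]
On its own two inputs all other units are off, so $(f-y)/\tau^2=D_p+O(K\mu^{1/3})$. A sample $z_i$ gives $\vartheta\leftarrow\alpha\vartheta+O(\mu)$, and the remaining samples give $\vartheta\leftarrow\alpha\vartheta$.

{\bf Balance.\enspace} Let $Q=v^2-s^2-b^2$, which is initially zero. Direct differentiation in $\vartheta$ shows that $\ip{\nabla Q}{\nabla F}=0$ for every $F$ above, including $F_{p'}$. This is the usual balance law for homogeneous units~\cite{du}. Hence $Q\leftarrow\alpha^2Q+O(K\mu^2)$ at each step, with an extra $O(\mu)$ for the scribe when some $z_i$ is drawn. Therefore
\begin{equation}\label{eq:Q}
|Q|\le K\Big(\frac{\mu^2}{1-\alpha^2}+\mu Z_t\Big)\le K\sqrt\mu .
\end{equation}

{\bf The residuals determine the state.\enspace} Let $e=1$ for the scribe and $e=2$ otherwise. The changes in $vb$ and $vs^e$ are linear combinations of $D^{(1)}$ and $D^{(2)}$ with coefficients of size at most $K$. Let $\hat s,\hat b,\hat v$ be the relative changes from the initial values $\bar s,\bar b,\bar v$, and put $E=|D^{(1)}|+|D^{(2)}|+|Q|+X^2$. Then
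\[
\hat b=-\hat v+O(KE),\qquad \hat s=-\hat v/e+O(KE).
\]
Substituting into $Q=2(\bar v^2\hat v-\bar s^2\hat s-\bar b^2\hat b)+O(X^2)$ gives $(\bar v^2+\bar s^2/e+\bar b^2)\hat v=O(KE)$. Thus $X\le KE$. Since $KX\le Kr=o(1)$, we can absorb $X^2$, and Eq.~\eqref{eq:Q} yields
\begin{equation}\label{eq:sharp}
X\le K\big(|D^{(1)}|+|D^{(2)}|+\sqrt\mu\big).
\end{equation}

{\bf Drift.\enspace} Put $\eta=\mu^{1/3}$ for the scribe and $\eta=\sqrt\mu$ otherwise. Taylor expansion gives $\ip{\vartheta-\bar\vartheta}{\nabla F(\vartheta)}=D+O(KX^2)$. On a unit's own upkeep samples $\zeta$ is the sign of $f-y$, so $\zeta D\ge|D|-K\eta$. Each of these samples has probability at least $1/K$.

The scribe is also moved by the gate's inputs, possibly in the wrong direction. For these, $D_p=(3-p)D_2-(2-p)D_3$ has size at most $3(|D_2|+|D_3|)$. Their total probability is at most $1/20$, while each of the scribe's own inputs has probability at least $19/40$. So its own inputs win by at least $(|D_2|+|D_3|)/4$. The samples $z_i$ add only $O(\mu^2\lambda)$ to its expected step.

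Let $\Delta$ be the next increment of $\vartheta$. Combining these facts with Eq.~\eqref{eq:sharp}, we get for every unit
\[
\E_t\ip{\vartheta-\bar\vartheta}{\Delta}\le-\mu X/K+K\mu\,(\eta+\lambda X+X^2),\qquad \|\Delta\|\le K\mu .
\]
Now $X_{t+1}-X_t\le(2\ip{\vartheta-\bar\vartheta}\Delta+\|\Delta\|^2)/(2X_t)$ and $\eta/r\le\mu^{1/12}$. Hence
\[
\E_t[X_{t+1}-X_t]\le-\mu/K\qquad\text{whenever }r/2\le X_t\le r .
\]

Suppose that this unit has $X>r$ at time $\mathfrak t\le T$. Just after its last visit below $r/2$, we have $X\le3r/4$. Over the remaining $l$ steps, the martingale part of $X$ must gain at least $r/4+l\mu/K$. For a fixed starting time and a fixed $l$, Azuma's inequality for the stopped martingale bounds the probability of this by
\[
\exp\Big(-\frac{(r/4+l\mu/K)^2}{8lK^2\mu^2}\Big)\le\exp\Big(-\frac{r}{8K^3\mu}\Big)\le e^{-(\log T)^2}.
\]
There are $k+2$ units and at most $T^2$ intervals, so the total probability is $o(1/T)$.

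Finally, the indicators in $Z_t$ are independent with means at most $\mu\lambda$. So
\[
\E e^{Z_t}\le\exp\Big(\frac{(\mathrm e-1)\mu\lambda}{1-\alpha}\Big)\le3,
\]
where $\mathrm e$ is Euler's number, and $\Pr(\max_{t\le T}Z_t>3\log T)\le3/T^2$. We conclude that $\Pr(\mathfrak t\le T)=o(1/T)$.

\subsubsection*{Step 3: conclusion}

Before time $\mathfrak t$, the forward pass of Step 1 shows that every upkeep sample is fitted to within $o(1)$. The same holds for every $z_i$ with $y_i=0$, and for every visited $z_i$ with $y_i=1$. The remaining samples have loss at most $1$ and total frequency at most $\mu\lambda$. Also $\|\theta_t\|^2\le K$, so $L^\lambda_S(\theta_t)=o(1)$. The increments computed above give $\|\theta_t\|^2\le K$ at $t=\min(\mathfrak t,T)$ as well, so the stopped run has $J\le2$.

Every $z_i$ is drawn within the first $\lceil2m\log T\rceil$ steps, except with probability at most $n/T^2\le T^{-3/2}$. Together with Step 2, this proves the theorem. \qed

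\end{document}
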